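# Real $\mathcal B$-Eigenpairs of Symmetric Tensors: A Sharp Count and an Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many real $\mathcal B$-eigenpairs a generic symmetric tensor can have when $\mathcal B$ ranges over the positive definite tensors. For all orders $m,m'$ with $m'$ even and every dimension $n$, all $\sum_{i=1}^n(m-1)^{n-i}(m'-1)^{i-1}$ complex eigenvector directions can be real. This was known for Z-eigenpairs, where $m'=2$. For $m\ge3$ we also find every smaller count that occurs. Our fully real examples have $\mathcal B$ arbitrarily close to the identity tensor, but the identity tensor itself behaves in the opposite way: in even order at least four, every non-diagonal symmetric tensor has a non-real eigenvector direction. We find the maximum number of real H-eigenvector directions exactly for $n=2$, and within a constant factor whenever the order or the dimension is fixed.

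## 1. Introduction

Throughout, $n\ge2$, $m\ge1$, and $m'\ge2$ is even. We write $[n]=\{1,\dots,n\}$ and denote the coordinate vectors by $e_i$. Let $\mathbb S^{[m,n]}$ be the space of real symmetric tensors of order $m$ and dimension $n$. We identify $\mathcal A\in\mathbb S^{[m,n]}$ and $\mathcal B\in\mathbb S^{[m',n]}$ with the forms
$$a(x)=\mathcal Ax^m,\qquad b(x)=\mathcal Bx^{m'},$$
so that $\nabla a(x)=m\mathcal Ax^{m-1}$. The cone $\mathbb S_+^{[m',n]}$ consists of the tensors with $b(x)>0$ for all real $x\neq0$. The identity tensor $\mathcal I$ corresponds to $b=\sum_i x_i^{m'}$.

Tensor eigenvalues go back to Qi (2005) and Lim (2005). Chang et al. (2009) introduced a second tensor $\mathcal B$, and Cui et al. (2014) allowed the two orders to differ.

**Definition 1** (Cui et al., 2014). A pair $(x,\lambda)\in\mathbb R^n\times\mathbb R$ is a $\mathcal B$-eigenpair of $\mathcal A$ if
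$$\mathcal Ax^{m-1}=\lambda\mathcal Bx^{m'-1},\qquad \mathcal Bx^{m'}=1. \tag{1.1}$$

**Remark 1.** For $\mathcal B=\mathcal I$ one obtains the Z-eigenpairs if $m'=2$ and the H-eigenpairs if $m'=m$.

**Remark 2.** We call a point $[x]$ of the complex projective space $\mathbb P^{n-1}$ an *eigenline* if $\nabla a(x)$ and $\nabla b(x)$ are linearly dependent. For positive definite $\mathcal B$, each real eigenline carries exactly two solutions of (1.1), namely $(x,\lambda)$ and $(-x,(-1)^m\lambda)$. We therefore count eigenlines.

The number of real eigenlines matters for both local and global algorithms. The shifted power method of Kolda and Mayo (2014) returns one eigenpair. So does the feasible conjugate gradient method of Xu et al. (2023), which handles any positive definite $\mathcal B$ and unequal orders. Xu et al. report that these methods rarely reach the largest eigenvalue of a random tensor, and suggest the abundance of eigenvalues as a reason. The method of Cui et al. (2014) lists the real eigenvalues one after another. The homotopy methods of Chen et al. (2016) follow all complex solutions, whose generic number they showed to be
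$$N=N(m,m',n)=\sum_{i=1}^n(m-1)^{n-i}(m'-1)^{i-1},\qquad 0^0:=1. \tag{1.2}$$
This formula contains the count $n(m-1)^{n-1}$ of Qi (2005) and the Z-eigenvector count of Cartwright and Sturmfels (2013).

The known real counts concern mainly Z-eigenpairs. Maccioni (2018) gave lower bounds in dimensions two and three, and Breiding (2019) computed the Gaussian average. Abo et al. (2017, Conjecture 6.5) conjectured that all $N(m,2,n)$ eigenlines can be real, and Kozhasov (2018) proved it. That theorem is the closest earlier result. For $n=2$ and $m=m'$, the question is related to the rational functions with real critical points of Eremenko and Gabrielov (2002). We know of no sharp real count for $m'\ge4$ in general dimension.

In this paper we show that the bound (1.2) is attained by real eigenlines for all $m,m',n$, with $\mathcal B$ positive definite and arbitrarily close to $\mathcal I$. Thus every path of a homotopy method may be needed even if only real solutions are wanted. For $m\ge 3$ we list all generic real counts. We then show that the analogue of Kozhasov's theorem for H-eigenpairs fails in every even order $m\ge4$ and every dimension. The maximum number $R(m,n)$ of real eigenlines of a generic tensor in the H-eigenvalue problem satisfies
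$$(m+n-2)(m-1)^{n-2}\le R(m,n)\le n(m-1)^{n-1}-2\binom{n+m/2-1}{m/2}+2n. \tag{1.3}$$
The failure is caused by symmetry, since nonsymmetric tensors can be fully real.

Section 2 contains the construction of fully real pairs. Section 3 develops the obstruction and treats H-eigenpairs. Examples follow in Section 4, and Section 5 concludes.

## 2. A Fully Real Construction

Let $\mathcal B\in\mathbb S_+^{[m',n]}$. We call $\mathcal B$ *nonsingular* if $\nabla b$ has no zero in $\mathbb C^n\setminus\{0\}$. Such tensors form an open dense set containing $\mathcal I$. We call $(\mathcal A,\mathcal B)$ *regular* if $\mathcal B$ is nonsingular and there are exactly $N$ eigenlines. This is the meaning of "generic" in this paper. As in Xu et al. (2023), up to a constant factor, we use the quotient
$$h(x)=a(x)\,b(x)^{-m/m'}.$$
Its critical points are always taken in an affine chart $x_i=1$.

The first lemma collects standard facts.

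**Lemma 1.**

(i) *For nonsingular $\mathcal B$, the tensors $\mathcal A$ that give a regular pair form an open dense set. Every eigenline $[x]$ of a regular pair is simple. That is, with $\nabla a(x)=\kappa\nabla b(x)$, the map*
$$(v,\mu)\mapsto\big(\nabla^2a(x)-\kappa\nabla^2b(x)\big)v-\mu\nabla b(x) \tag{2.1}$$
*from $\mathbb C^n\times\mathbb C$ to $\mathbb C^n$ is onto.*

(ii) *Where $b\ne0$, the eigenlines are the critical points of $h$, and the simple ones are the nondegenerate critical points.*

(iii) *Suppose a pair has $r$ nondegenerate real eigenlines. Then there are regular pairs arbitrarily close to it with at least $r$ real eigenlines, whose eigenvalues have distinct absolute values. If $\mathcal B$ is nonsingular, it can be kept fixed.*

*Proof.* (i) The eigenlines are the zeros of the section $\nabla a$ of the rank $n-1$ bundle
$$E=\operatorname{coker}\big(\nabla b:\mathcal O(m-m')\to\mathcal O(m-1)^n\big)$$
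on $\mathbb P^{n-1}$. At a given $x\neq0$, the vector $\nabla a(x)$ takes every value as $a$ ranges over complex forms. So these sections generate $E$, and by Bertini's theorem a general one has only simple zeros. Whenever the zeros are finite in number, their multiplicities add up to the top Chern number of $E$ (Fulton, 1998, §14.1). This number is the coefficient of $t^{n-1}$ in
$$\frac{(1+(m-1)t)^n}{1+(m-m')t},$$
which equals $N$. Since real forms are Zariski dense among complex forms, (i) follows.

(ii) Where $b\ne0$, projection along $\nabla b$ identifies $E$ with $\{w:x^\top w=0\}$. It sends $\nabla a$ to $\nabla a-\frac{ma}{m'b}\nabla b$, which is $b^{m/m'}\nabla h$.

(iii) Nondegenerate real critical points persist under small perturbations, so by (i) we may pass to a regular pair. When $a$ moves in the direction of a form $g$, the eigenvalue belonging to a normalized eigenvector $x$ has derivative $g(x)$. For two different lines these linear functionals of $g$ are independent. A further small perturbation therefore separates the absolute values. ∎

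Formula (1.2) suggests looking for $n$ groups of critical points. In the $i$th group, $\mathcal B$ should govern the first $i-1$ coordinates and $\mathcal A$ the last $n-i$. Accordingly, put
$$\alpha_i(y_{i+1},\dots,y_n)=a(0,\dots,0,1,y_{i+1},\dots,y_n),$$
$$\beta_i(y_1,\dots,y_{i-1})=b(y_1,\dots,y_{i-1},1,0,\dots,0).$$
A function of no variables is regarded as having one nondegenerate critical point. A single diagonal scaling, in the spirit of Viro's patchworking (Viro, 1984), produces all $n$ groups at once.

**Lemma 2.** *Suppose that $\alpha_i$ has $r_i$ nondegenerate real critical points with nonzero critical value, and that $\beta_i$ has $s_i$ nondegenerate real critical points. Let*
$$a_\tau(x)=a(\tau^{-1}x_1,\tau^{-2}x_2,\dots,\tau^{-n}x_n).$$
*For all small $\tau>0$, the pair $(a_\tau,b)$ has at least $\sum_i r_is_i$ nondegenerate real eigenlines.*

*Proof.* Fix $i$ and parametrize the chart $x_i=1$ by
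$$x=(y_1,\dots,y_{i-1},1,\tau y_{i+1},\dots,\tau^{n-i}y_n).$$
Then
$$\tau^{im}\frac{a_\tau(x)}{b(x)^{m/m'}}
=\frac{a(\tau^{i-1}y_1,\dots,\tau y_{i-1},1,y_{i+1},\dots,y_n)}{b(y_1,\dots,y_{i-1},1,\tau y_{i+1},\dots,\tau^{n-i}y_n)^{m/m'}}.$$
The right side is smooth in $(y,\tau)$, and at $\tau=0$ it equals $\alpha_i\beta_i^{-m/m'}$.

The two factors depend on disjoint sets of variables. So each of the $r_is_i$ combinations of the given critical points is a critical point of the product. The Hessian there is block diagonal, with invertible blocks
$$\beta_i^{-m/m'}\nabla^2\alpha_i\qquad\text{and}\qquad-\tfrac m{m'}\,\alpha_i\beta_i^{-1-m/m'}\nabla^2\beta_i. \tag{2.2}$$
By the implicit function theorem, these points continue to distinct nondegenerate critical points, with $y$ bounded, for small $\tau>0$.

Finally, let $i<l$. A point of group $i$ has $|x_l|\le C\tau|x_i|$ and $x_i\ne0$, while a point of group $l$ has $|x_i|\le C|x_l|$. Here $C$ is independent of $\tau$. Hence the groups are disjoint once $C^2\tau<1$. ∎

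We next need forms for which all the restrictions have the full number of real critical points.

**Lemma 3.** *For each $d\ge1$ there are real forms $f$ of degree $d$, arbitrarily close to $\sum_jx_j^d$, with the following property. For every $i\in[n]$, the polynomial $f(y_1,\dots,y_{i-1},1,0,\dots,0)$ has $(d-1)^{i-1}$ nondegenerate real critical points with positive critical values.*

*Proof.* Choose $Q(t)=t^d+\sum_{k=1}^{d-1}q_kt^k$ such that $Q'$ has $d-1$ distinct real roots, and set
$$f_\sigma(x)=\sum_jx_j^d+\sum_{j<l}\sum_{k=1}^{d-1}q_k\sigma^{d-k}x_j^kx_l^{d-k}.$$
Substitute $x=(\sigma z_1,\dots,\sigma z_{i-1},1,0,\dots,0)$. The terms with $l>i$ vanish, and those with $j<l<i$ are divisible by $\sigma^{d+1}$. Thus
$$f_\sigma(x)=1+\sigma^d\Big(\sum_{j<i}Q(z_j)+\sigma\,\omega_i(z,\sigma)\Big)$$
for a polynomial $\omega_i$. The sum $\sum_{j<i}Q(z_j)$ has $(d-1)^{i-1}$ nondegenerate real critical points. They persist for small $\sigma>0$, and the corresponding values of $f_\sigma$ tend to $1$. ∎

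We can now prove the main result of this section.

**Theorem 1.** *For all $m\ge1$, even $m'\ge2$ and $n\ge2$, there is a regular pair $(\mathcal A,\mathcal B)\in\mathbb S^{[m,n]}\times\mathbb S_+^{[m',n]}$ all of whose $N(m,m',n)$ eigenlines are real. The eigenvalues can be taken to have distinct absolute values, and $\mathcal B$ can be taken arbitrarily close to $\mathcal I$.*

*Proof.* Take $b$ from Lemma 3 with $d=m'$. It is positive definite if it is close enough to $\sum_jx_j^{m'}$. Take $a$ from Lemma 3 with $d=m$ and the order of the variables reversed. Lemma 2 applies with $r_i=(m-1)^{n-i}$ and $s_i=(m'-1)^{i-1}$, and gives $N$ nondegenerate real eigenlines. Lemma 1(iii) completes the proof. ∎

**Remark 3.** For even $m$, the polynomial $Q$ of Lemma 3 has $d/2$ local minima and $d/2-1$ local maxima for both $d=m$ and $d=m'$. By (2.2), exactly $\sum_i(m/2)^{n-i}(m'/2-1)^{i-1}$ of the constructed eigenlines consist of strict local minimizers of $\mathcal Ax^m$ subject to $\mathcal Bx^{m'}=1$.

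The same argument gives a bound for any prescribed $\mathcal B$. For $m'=2$ it recovers Kozhasov's theorem.

**Proposition 2.** *For every $\mathcal B\in\mathbb S_+^{[m',n]}$, some $\mathcal A\in\mathbb S^{[m,n]}$ has at least $\sum_{i=0}^{n-1}(m-1)^i$ nondegenerate real eigenlines.*

*Proof.* Put $V_n=\mathbb R^n$. For $i=n,\dots,1$, let $v_i$ maximize the Euclidean norm on $V_i\cap\{b=1\}$, and put $V_{i-1}=V_i\cap v_i^\perp$. By homogeneity,
$$b(v_i+w)\ge\big(1+\|w\|^2/\|v_i\|^2\big)^{m'/2}\qquad(w\in V_{i-1}),$$
with equality at $w=0$. In the basis $v_1,\dots,v_n$, each $\beta_i$ thus has a nondegenerate minimum at the origin. A simultaneous linear change of variables in $a$ and $b$ preserves the count. Apply Lemma 2 with $s_i=1$ and with $a$ as in Theorem 1. ∎

A birth–death argument, as in Cerf (1970), fills in the smaller counts.

**Theorem 3.** *Let $m\ge3$. Put $r_0=1$ if $m$ is odd and $r_0=n$ if $m$ is even. There is a regular pair in $\mathbb S^{[m,n]}\times\mathbb S_+^{[m',n]}$ with exactly $r$ real eigenlines if and only if*
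$$r_0\le r\le N\quad\text{and}\quad r\equiv N\pmod2.$$

*Proof.* Let $\Omega=\mathbb S^{[m,n]}\times\mathbb S_+^{[m',n]}$, an open convex set. Call a pair *Morse* if all its real eigenlines are nondegenerate. By compactness of $\mathbb{RP}^{n-1}$, the real count is constant near a Morse pair. Regular pairs are Morse and dense, so the two classes realize the same counts.

Non-real eigenlines come in conjugate pairs, which gives the parity condition. The function $h$ has a maximum on the unit sphere, so $r\ge1$. For even $m$ it is a Morse function on $\mathbb{RP}^{n-1}$, and the Morse inequalities modulo $2$ give $r\ge n$. The value $r_0$ is attained by $b=\|x\|^{m'}$ together with $a=x_1\|x\|^{m-1}$ for odd $m$, or $a=\|x\|^{m-2}\sum_jjx_j^2$ for even $m$. The value $N$ is attained by Theorem 1.

It remains to exclude gaps. Call a critical point a *fold* if its Hessian has a one-dimensional kernel $\mathbb Rv$ and the third derivative along $v$ is nonzero. Since $m\ge3$, varying $a$ produces every $3$-jet of $h$ at a given point. The critical $3$-jets that are neither nondegenerate nor folds have codimension at least $(n-1)+2$. Hence the pairs having such a real critical point form a semialgebraic set $\Sigma_1\subset\Omega$ of codimension at least two.

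Near a fold $[x]$, the critical points of nearby pairs correspond to the solutions of a normal form $t^2=\psi(a,b)$. The derivative of $\psi$ as $a$ moves in the direction $g$ is a nonzero multiple of $\partial_v(g\,b^{-m/m'})(x)$.

For folds on two different lines, these functionals of $g$ are independent. To see this, take a linear form $\ell$ vanishing on one line but not the other. The forms $\ell^2g_1$ with $\deg g_1=m-2\ge1$ have zero $1$-jet at the first line and arbitrary $1$-jet at the second. Therefore the pairs outside $\Sigma_1$ with two or more folds form a semialgebraic set $\Sigma_2$ of codimension at least two.

The set $\Omega'=\Omega\setminus(\Sigma_1\cup\Sigma_2)$ is connected. Near each of its points, the Morse pairs realize either one count or two counts that differ by $2$. Suppose an admissible $r$ were never realized. Then $\Omega'$ would split into two nonempty relatively open sets, according to whether the nearby counts lie below or above $r$. This is impossible. ∎

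## 3. Analysis of H-Eigenpairs

In this section $m=m'$ is even, so $N=n(m-1)^{n-1}$. Let $\Delta$ be the discriminant of forms of degree $m$ in $n$ variables. It is a homogeneous polynomial of degree $N$ in the coefficients, and $\Delta(f)=0$ exactly when $\nabla f$ has a nonzero complex zero (Gelfand et al., 1994, Ch. 13). For nonsingular $\mathcal B$, define a linear functional on forms of degree $m$ by
$$L_b(g)=\frac1{\Delta(b)}\,\frac{d}{dt}\Big|_{t=0}\Delta(b+tg).$$

For matrices, the normalized eigenvectors of a definite pencil satisfy $\sum_kx_kx_k^\top=B^{-1}$, whatever the first matrix is. The next lemma is the tensor version. For $\mathcal B=\mathcal I$ it is the differentiated form of the trace formula of Qi (2005).

**Lemma 4.** *Let $[x_1],\dots,[x_N]$ be the eigenlines of a regular pair. Then $b(x_k)\ne0$ for all $k$, and for every form $g$ of degree $m$,*
$$\sum_{k=1}^N\frac{g(x_k)}{b(x_k)}=L_b(g). \tag{3.1}$$
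*If $\mathcal B=\mathcal I$, then*
$$L_b(g)=(m-1)^{n-1}\sum_{i=1}^n g(e_i). \tag{3.2}$$

*Proof.* Write $\nabla a(x_k)=\lambda_k\nabla b(x_k)$. Euler's identity gives $x_k^\top(\nabla^2a-\lambda_k\nabla^2b)(x_k)=0$. Since (2.1) is onto, $x_k^\top\nabla b(x_k)=m\,b(x_k)$ cannot vanish.

In a complex neighbourhood of $a$, the simple solutions $([x_k],\lambda_k)$ depend holomorphically on $a$. Differentiating $a(x_k)-\lambda_kb(x_k)=0$ in the direction $g$ gives
$$d\lambda_k(g)=g(x_k)/b(x_k).$$
These functionals are pairwise different, so the $\lambda_k$ are distinct on a dense subset of the neighbourhood. There they are all the roots of
$$\Delta(\lambda b-a)=\Delta(b)\big(\lambda^N-L_b(a)\lambda^{N-1}+\cdots\big).$$
Hence $\sum_k\lambda_k=L_b(a)$ throughout the neighbourhood. Differentiating this identity yields (3.1).

Now let $\mathcal B=\mathcal I$. Permuting the variables, or multiplying them by $m$th roots of unity, fixes $b$ and preserves the eigenvalues of $a$. Such substitutions therefore preserve $L_b(a)$. It follows that $L_b$ vanishes on all monomials other than the $x_i^m$, and takes one common value on those. Since $L_b(b)=N$, that value is $(m-1)^{n-1}$. ∎

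We also need to know that the eigenlines do not lie on a hypersurface of low degree.

**Lemma 5.** *No nonzero form of degree $d$, with $1\le d\le m-1$, vanishes on all eigenlines of a regular pair.*

*Proof.* The $n$ equations $s\nabla a(x)-t\nabla b(x)=0$ have bidegree $(m-1,1)$ and exactly $N$ solutions in $\mathbb P^{n-1}\times\mathbb P^1$. Suppose a form $g\ne0$ of degree $d$ vanishes on all eigenlines. Then these solutions lie in $Y=\{g=0\}\times\mathbb P^1$, which has dimension $n-1$.

The common zero set of the $n$ equations is finite, so $n-1$ general linear combinations of them cut $Y$ in a finite set. This set contains all $N$ solutions. By the bihomogeneous Bézout theorem it has at most $d(n-1)(m-1)^{n-2}<N$ points, a contradiction. ∎

We now count signs in a quadratic form, as in Hermite's method for real roots and the work of Petrovskii and Oleinik (1949).

**Theorem 4.** *Let $\mathcal B\in\mathbb S_+^{[m,n]}$ be nonsingular. Let $W$ be a vector space of real forms of degree $m/2$ such that $L_b(g^2)\le0$ for all $g\in W$. Then every regular pair $(\mathcal A,\mathcal B)$ has at least $2\dim W$ non-real eigenlines.*

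*Proof.* Choose representatives with $b=1$: real vectors $u_1,\dots,u_r$ for the real eigenlines, and $z_1,\bar z_1,\dots,z_s,\bar z_s$ for the others. For $g\in W$, (3.1) gives
$$0\ge\sum_{k=1}^r g(u_k)^2+2\sum_{l=1}^s\big(\operatorname{Re}g(z_l)\big)^2-2\sum_{l=1}^s\big(\operatorname{Im}g(z_l)\big)^2.$$
If $s<\dim W$, some nonzero $g\in W$ satisfies $\operatorname{Im}g(z_l)=0$ for all $l$. The inequality then forces $g$ to vanish on every eigenline, contrary to Lemma 5. ∎

Let $R(m,n)$ be the largest number of real eigenlines of a regular pair $(\mathcal A,\mathcal I)$. By Lemma 1, it is also the largest number of nondegenerate real eigenlines of any pair $(\mathcal A,\mathcal I)$.

**Theorem 5.** *For even $m\ge4$ and $n\ge2$, the bounds (1.3) hold. In particular,*
$$R(m,2)=m\qquad\text{and}\qquad\frac{1}{\min\{n,m-1\}}\le\frac{R(m,n)}{n(m-1)^{n-1}}<1.$$

*Proof. Upper bound.* Let $W$ consist of the real forms of degree $m/2$ that vanish at $e_1,\dots,e_n$. Its dimension is $\binom{n+m/2-1}{m/2}-n>0$. By (3.2), $L_b(g^2)=0$ on $W$, so Theorem 4 applies.

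*Lower bound.* We imitate the secular equation of a bordered diagonal matrix (Golub, 1973). Let $S$ be a monic real polynomial of degree $m-1$ whose derivative has $m-2$ distinct real roots. There is $\delta>0$ such that, for $|\gamma|\le2\delta$, the polynomial $\gamma y^m+S(y)$ has the following distinct nondegenerate real critical points:

- $\eta_1(\gamma),\dots,\eta_{m-2}(\gamma)$, which are continuous in $\gamma$ and continue the roots of $S'$;
- for $\gamma\ne0$, one more point $\eta_{m-1}(\gamma)$, with $\gamma\eta_{m-1}(\gamma)\to-(m-1)/m$ as $\gamma\to0$.

The second assertion holds because the roots of the derivative add up to $-(m-1)/(m\gamma)$.

Let $w_k(\gamma)$ be the critical value at $\eta_k(\gamma)$. As $\gamma\to0$ we have $w_{m-1}/\eta_{m-1}^{m-1}\to1/m$. Since $m-1$ is odd,
$$w_{m-1}(\gamma)\to-\infty\ \ (\gamma\downarrow0),\qquad w_{m-1}(\gamma)\to+\infty\ \ (\gamma\uparrow0). \tag{3.3}$$

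Choose distinct $c_1,\dots,c_{n-1}\in(-\delta,\delta)$ and a small $\sigma>0$. Define the form
$$a(x)=\sum_{j<n}\Big[c_jx_j^m+(\sigma x_n)^mS\Big(\frac{x_j}{\sigma x_n}\Big)\Big].$$
At $x=(\sigma y_1,\dots,\sigma y_{n-1},1)$,
$$a-\lambda b=\sigma^m\sum_{j<n}\big[(c_j-\lambda)y_j^m+S(y_j)\big]-\lambda. \tag{3.4}$$
A point is critical for $a/b$ with value $\lambda$ exactly when (3.4) and its $y$-gradient vanish. For $k\in[m-1]^{n-1}$ and $|\lambda|\le\delta$, the choice $y_j=\eta_{k_j}(c_j-\lambda)$ makes the gradient vanish. The remaining equation is
$$\Psi_k(\lambda):=\sigma^m\sum_{j<n}w_{k_j}(c_j-\lambda)-\lambda=0.$$

For small $\sigma$ we have $\Psi_k(-\delta)>0>\Psi_k(\delta)$ for every $k$. The function $\Psi_k$ is continuous except at those $c_j$ with $k_j=m-1$. By (3.3), it tends to $-\infty$ from the left and to $+\infty$ from the right at each such point. Hence it has at least $1+\#\{j:k_j=m-1\}$ zeros.

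Different pairs $(k,\lambda)$ give different points. Each point is nondegenerate, since there the Hessian of $a/b$ is $1/b$ times the invertible diagonal Hessian of (3.4). Summing over $k$ gives at least
$$(m-1)^{n-1}+(n-1)(m-1)^{n-2}=(m+n-2)(m-1)^{n-2}$$
nondegenerate real eigenlines.

For $n=2$, both bounds in (1.3) equal $m$. The lower bound on the ratio follows from $m+n-2\ge\max\{n,m-1\}$. ∎

Theorem 5 concerns regular pairs. The last theorem needs no such assumption.

**Theorem 6.** *Let $m\ge4$ be even and $\mathcal A\in\mathbb S^{[m,n]}$. All eigenlines of $(\mathcal A,\mathcal I)$ are real if and only if $\mathcal A$ is diagonal with pairwise distinct diagonal entries.*

*Proof.* For $a=\sum_jc_jx_j^m$, the equations are $(c_j-\lambda)x_j^{m-1}=0$. If the $c_j$ are distinct, the only eigenlines are the $[e_j]$. If $c_i=c_j$ with $i\ne j$, then $[e_i+\sqrt{-1}\,e_j]$ is a non-real eigenline. It remains to show that a tensor with only real eigenlines is diagonal.

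*Step 1: locating the eigenlines.* A complex projective variety consisting of real points is finite, so the eigenlines of $\mathcal A$ are isolated. Approximate $\mathcal A$ by tensors that form regular pairs with $\mathcal I$, and pass to a subsequence along which their $N$ eigenlines converge. The limits are eigenlines of $\mathcal A$. They are real, so $b$ does not vanish on them, and (3.1) and (3.2) hold for this list of limits.

Take $g=x_i^2x_j^{m-2}$ with $i\ne j$. All terms of (3.1) are nonnegative and their sum is zero. Hence every limit is a coordinate line. Taking $g=x_i^m$ shows that each $[e_i]$ occurs exactly $(m-1)^{n-1}$ times.

*Step 2: an extremal multiplicity.* Fix $i$. Put $F=a-a(e_i)b$, and let $f$ be its restriction to the chart $x_i=1$. By Step 1 and Lemma 1(ii), the isolated critical point of $f/b$ at the origin has Milnor number $(m-1)^{n-1}$. Since $f(0)=0$, multiplication by a unit does not change this number, so $f$ has the same Milnor number.

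Thus $[e_i]$ is an isolated solution of
$$\partial_jF=0\qquad(j\neq i) \tag{3.5}$$
whose multiplicity equals the Bézout number of the system. In projective space every other component of the solution set would contribute positively to that number (Fulton, 1998, §12.3). So $[e_i]$ is the only solution of (3.5).

*Step 3: $F$ does not depend on $x_i$.* Take any $[y]\ne[e_i]$ and put $v_j=\partial_jF(y)$. By Step 2, $v_l\ne0$ for some $l\ne i$. The $n-2$ equations
$$v_l\,\partial_jF=v_j\,\partial_lF\qquad(j\ne i,l)$$
hold on some irreducible projective curve $C$ through $[y]$. The form $\partial_lF$ must vanish somewhere on $C$, and every such zero solves (3.5). Hence $[e_i]$ lies on $C$ and is the only zero of $\partial_lF$ there.

Let $z(t)$ parametrize a branch of $C$ at $[e_i]$ in the chart $x_i=1$, with $z(0)=0$. Let $\nu$ be the order of vanishing of $\partial_lf(z(t))$. All partial derivatives of $f$ vanish to order at least $\nu$ along this branch. Therefore both $f(z(t))$ and $z(t)^\top\nabla f(z(t))$ vanish to order greater than $\nu$. By Euler's identity, so does
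$$\partial_iF=mf-z^\top\nabla f.$$

It follows that $\partial_iF/\partial_lF$ is holomorphic on the normalization of $C$ and vanishes above $[e_i]$. A holomorphic function on a compact connected Riemann surface is constant, so $\partial_iF(y)=0$. Since $[y]$ was arbitrary, $\partial_ia=m\,a(e_i)x_i^{m-1}$. This holds for every $i$, and hence $\mathcal A$ is diagonal. ∎

## 4. Examples

The first example shows the transition between Theorems 1 and 4 explicitly.

**Example 1.** Let $n=2$, $m=m'=4$ and
$$b=x^4-\varepsilon x^2y^2+y^4,\qquad|\varepsilon|<2.$$
For $a=x^4-y^4$, the eigenlines are the zeros of
$$a_xb_y-a_yb_x=-8xy\,(\varepsilon x^4-4x^2y^2+\varepsilon y^4).$$
If $\varepsilon>0$, all six are real and distinct. For $\varepsilon\ne0$, evaluating (3.1) on these six lines gives
$$L_b(x^2y^2)=\frac{4\varepsilon}{4-\varepsilon^2},$$
and (3.2) gives the same formula at $\varepsilon=0$. For $\varepsilon\le0$, Theorem 4 with $W=\mathbb R\,xy$ shows that no regular pair with this $b$ has more than four real eigenlines. In this family, a fully real regular pair therefore exists exactly when $\varepsilon>0$.

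The next two examples show that the obstruction needs both symmetry and the hypothesis on the order.

**Example 2** (nonsymmetric tensors). Let $P(t)=t^{m-1}+\sum_{k=0}^{m-2}p_kt^k$ have $m-1$ distinct real roots. There is a real tensor $\mathcal A$, not required to be symmetric, with
$$(\mathcal Ax^{m-1})_j=jx_j^{m-1}+\sum_{l\ne j}(j-l)\sum_{k=0}^{m-2}p_k\sigma^{m-1-k}x_j^kx_l^{m-1-k}.$$
In the equations $(\mathcal Ax^{m-1})_j=\lambda x_j^{m-1}$, set $x_i=1$ and $x_j=\sigma z_j$ for $j\ne i$. The $i$th equation gives $\lambda=i+O(\sigma)$. After division by $\sigma^{m-1}$, the others become
$$(j-i)P(z_j)+O(\sigma)=0,$$
with polynomial remainders. For small $\sigma>0$ there are thus $(m-1)^{n-1}$ simple real solutions near each $[e_i]$. This gives $n(m-1)^{n-1}$ in total.

**Example 3** (symmetric tensors of order three). Let $b=\sum_jx_j^3$, which is indefinite, and
$$a=\sum_jjx_j^3-3\sigma^2\sum_{j\ne l}(j-l)x_l^2x_j.$$
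With the same substitution,
$$a/b=i+\sigma^3\Big(\sum_{j\ne i}(j-i)(z_j^3-3z_j)+O(\sigma)\Big).$$
For small $\sigma>0$ there are $2^{n-1}$ nondegenerate real critical points near each $[e_i]$. So the full count $n2^{n-1}$ is attained by real H-eigenvectors in order three.

Table 1 lists the bounds in some small cases.

**Table 1.** Numbers of real eigenlines for $m=m'$.

| $(m,n)$ | Maximum over positive definite $\mathcal B$ | Lower bound for $R(m,n)$ | Upper bound for $R(m,n)$ |
|---|---|---|---|
| (4, 2) | 6 | 4 | 4 |
| (6, 2) | 10 | 6 | 6 |
| (4, 3) | 27 | 15 | 21 |
| (6, 3) | 75 | 35 | 61 |
| (4, 4) | 108 | 54 | 96 |

## 5. Conclusion

Positive definiteness of $\mathcal B$ does not lower the worst-case number of real $\mathcal B$-eigenpairs. The complex count is attained for all orders and dimensions, and for $m\ge3$ every count allowed by parity and Morse theory occurs. When the two orders agree, the eigenlines satisfy a completeness relation that depends only on $\mathcal B$. For the identity tensor of even order at least four, this relation forces non-real eigenlines for every non-diagonal symmetric tensor.

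The exact value of $R(m,n)$ for $n\ge3$ remains open here. In particular, we do not know whether $R(m,n)/\big(n(m-1)^{n-1}\big)$ stays bounded away from $1$ as $n\to\infty$ with $m$ fixed.
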